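# The Price of Unique Optimal Parameters in Neural Networks: Sharp Limits for Every Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Valdes (2024) proposed Optimal Contraction, in which a special regularization is used to make the optimal parameters of a recurrent neural network unique. This study determines how much accuracy a guarantee of that kind must give up, whatever the architecture and the regularization.

We consider penalized least squares with $p$ parameters and require uniqueness for all labels in a ball. Shallow networks approximate the Barron class on the $d$-dimensional sphere at rate $p^{-1/2-3/(2d)}$. We prove that if the optimal fit must be unique, the best possible rate for $d\ge3$ is exactly the square root of this one. Uniqueness therefore squares the number of parameters. If the first order conditions must have a unique solution, as in Optimal Contraction, the best rate falls to $p^{-3/(2d)}$, that of linear regression on fixed features.

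The lower bounds allow loops, any depth and non-convex penalties. They are attained, up to constants, by feedforward networks with one hidden layer.

## 1. Introduction

Neural networks are useful in high dimension because they adapt their features to the data. A network with $m$ neurons approximates every function of the Barron class with error $O(m^{-1/2})$, whereas a linear model suffers from the curse of dimensionality (Barron, 1993). For ReLU neurons, the precise exponents are known (Bach, 2017; Siegel, 2023; Siegel & Xu, 2024).

Adaptive features make the loss function non-convex. One response is to design the loss so that its optimum is unique and can be found by a contraction (Gautier et al., 2016; Valdes, 2024). Valdes does this for least squares, with a semicircle penalty on the recurrent weights. The penalty must be strong, and it is natural to hope that a sharper analysis, another penalty or additional loops would give uniqueness at little cost.

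However, the known obstructions do not measure this cost. Best approximation by neural networks is discontinuous (Kainen et al., 1999). In the work closest to ours, Christof (2021) shows that non-uniqueness and spurious minima survive regularization for some labels and regularization constants. These results give no approximation rate for a model that does achieve uniqueness. Uniqueness makes training continuous in the labels, so one could turn to continuous widths (DeVore et al., 1989). But in a Hilbert space even Lipschitz methods attain the entropy numbers (Cohen et al., 2022), and for Barron classes these decay as fast as the error of unrestricted shallow networks (Siegel & Xu, 2024). Continuity alone therefore shows no loss.

This paper finds the cost. For fixed $d\ge3$ and a fixed ball of labels, error $\epsilon$ on the Barron class corresponds to the following numbers of parameters.

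| Guarantee for all labels in the ball | Order of the number of parameters |
|---|---|
| None | $\epsilon^{-2d/(d+3)}$ suffices (known) |
| Unique optimal fit, or unique optimal parameters | $\epsilon^{-4d/(d+3)}$ is necessary and sufficient |
| Unique solution of the first order conditions | $\epsilon^{-2d/3}$ is necessary and sufficient |

The second row is the main result, and to our knowledge both of its directions are new. The third row is much simpler and builds on an observation of Christof.

We first study the set of labels to which a trained model does not react, and derive two lower bounds from its shape. Next, we construct feedforward networks that attain both bounds. Then we work out an example with explicit constants, and conclude. The lemmas are proved in the appendix.

## 2. Regularized networks with a uniqueness guarantee

This section defines the models and the two guarantees, and proves a lower bound for each. A prime denotes the transpose or adjoint, and $|\cdot|$ is the Euclidean norm.

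### 2.1 Statistical Model

Labels $Y$ belong to a real Hilbert space $H$. With $n$ observations, $H=\mathbb R^n$ with the root mean square norm. With an input distribution $\nu$, $H=L^2(\nu)$.

A *model with $p$ parameters* consists of a non-empty closed set $\Theta\subset\mathbb R^p$, a locally Lipschitz output map $g:\Theta\to H$, and a penalty $P:\Theta\to[0,\infty)$ with compact sublevel sets. Training minimizes

$$\mathcal L_Y(\omega)=\tfrac12\|Y-g(\omega)\|^2+P(\omega).\tag{1}$$

Minimizers exist, since $\mathcal L_Y$ also has compact sublevel sets. The error on a class of targets $K\subset H$ is

$$\operatorname{Err}(K)=\sup\{\|Y-g(\omega)\| : Y\in K,\ \omega\text{ minimizes }\mathcal L_Y\}.$$

The model may be tailored to the inputs, to $K$ and to the radius $R$ below. It is fixed before the labels are seen.

The network of Valdes (2024) is an example. Its parameters are $\omega=(V,W)$ with $\|W\|_F\le1/\theta_W<1$. For a 1-Lipschitz activation $F$, its state solves

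$$U=XV+1b'+F(U)W,\tag{2}$$

and it predicts $U\beta$, where $b$ and $\beta$ are known. The state is locally Lipschitz in $\omega$ because (2) is a uniform contraction. The penalty is a ridge term in $V$ plus a multiple of $1-(1-\theta_W^2\|W\|_F^2)^{1/2}$. We subtract the known intercept $(b'\beta)1$ from both labels and predictions. Linear constraints on the weights, including fixed loops, are also covered, and only free weights count towards $p$.

### 2.2 First order conditions

If $g$ is differentiable on a neighbourhood of $\Theta$, every minimizer of (1) satisfies

$$Dg(\omega)'\,(Y-g(\omega))\in\partial P(\omega).\tag{3}$$

Here $\partial P$ is the Fréchet subdifferential of $P$, extended by $+\infty$ outside $\Theta$. It is the gradient wherever that exists. We consider two guarantees.

- **$(U_R)$** For every $Y$ with $\|Y\|\le R$, all minimizers of (1) have the same output.
- **$(S_R)$** The map $g$ is differentiable as above, and (3) has exactly one solution for every $Y$ with $\|Y\|\le R$.

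The second implies the first. The first allows parameters to be unique only up to symmetries, such as permutations of neurons.

Theorem 1 of Valdes (2024) is a claim of type $(S_R)$. Its hypothesis involves the labels only through the bounds in that paper's Lemma 3, which increase with the norm of the centred labels. If the hypothesis holds for one label vector, it therefore holds on a whole ball. We use neither that theorem nor its threshold, and our bounds apply to any condition with the same conclusion.

### 2.3 Uniqueness and two lower bounds

Fix a minimizer $\omega_0$ of $\mathcal L_0$, and define the *dead zone*

$$C=\{Y\in H:\ \omega_0\text{ minimizes }\mathcal L_Y\}.$$

According to Lemma 1, $C$ is closed and convex, even when the loss is not. Moreover, whenever $0$ and $Z$ belong to $K$,

$$4\operatorname{Err}(K)^2\ \ge\ \|Z\|^2-\operatorname{dist}(2Z,C)^2.\tag{4}$$

It is thus enough to find a large target whose double is near the dead zone.

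Call $e_1,\dots,e_N\in H$ an *$a$-system* if $\|e_i\|\ge a>0$ for all $i$ and the map $Ac=\sum_ic_ie_i$ has norm at most one. An orthonormal family is a 1-system. In both theorems below we assume:

$$K\text{ is symmetric and convex},\qquad se_1,\dots,se_N\in K,\qquad 0<s\le R/2,\qquad N\ge48p/a^2,\tag{5}$$

where the $e_i$ form an $a$-system.

**Theorem 1:** Under (5), every model with $p$ parameters that satisfies $(S_R)$ has $\operatorname{Err}(K)\ge as/3$.

Demonstration:

Let $\Pi$ be the orthogonal projection onto the range of $Dg(\omega_0)$. As in Christof (2021, Theorem 19), adding to the labels a vector $y$ with $\Pi y=0$ does not change (3) at $\omega_0$. So $\omega_0$ solves (3) for every such $y$. If also $\|y\|\le R$, it is the only solution, and $y\in C$.

Since $\Pi A$ has rank at most $p$ and norm at most one, $\sum_i\|\Pi e_i\|^2\le p$. Choose $i$ with $\|\Pi e_i\|^2\le p/N$ and put $Z=se_i$. Then $2(I-\Pi)Z\in C$, and (4) gives

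$$4\operatorname{Err}(K)^2\ge s^2(a^2-4p/N)\ge\tfrac{11}{12}a^2s^2.$$

QED.

Under $(U_R)$ this argument fails, because the dead zone need not contain a large disc of small codimension. For soft thresholding it is a small cube. What remains true is that, inside the ball, all its faces have codimension at most $p$. The next proof turns this into a statement about sparse targets.

**Theorem 2:** Under (5), every model with $p$ parameters that satisfies $(U_R)$ has

$$\operatorname{Err}(K)\ \ge\ \frac a{10}\min\left\{s,\ \frac{\sqrt{sR}}{N^{1/4}}\right\}.$$

Demonstration:

1) Put $k=\lceil2s\sqrt N/R\rceil$ and $\tau=2s/k$. Then $1\le k\le N$ and $\tau\le R/\sqrt N$. Either $k=1$ or $k\le4s\sqrt N/R$, so

$$k\tau^2=4s^2/k\ \ge\ \min\{s^2,\ sR/\sqrt N\}.\tag{6}$$

2) Let $E$ be the span of the $e_i$, let $D=C\cap(-C)\cap E$, and let $\Pi_D$ be the nearest point projection onto $D$. Draw $c$ uniformly from $[-\tau,\tau]^N$ and define $h=Ac-\Pi_D(Ac)$. According to Lemma 3,

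$$\mathbb Eh=0,\qquad\mathbb E\|h\|^2\le p\tau^2.\tag{7}$$

Thus a dense random label is close to the dead zone.

3) We now pass to sparse labels. Choose $B=\lfloor N/k\rfloor\ge N/(2k)$ disjoint sets of indices $S_1,\dots,S_B$, each of size $k$. Write $\mathbb E_j$ for expectation conditional on $(c_i)_{i\in S_j}$, and put

$$Z_j=\tfrac12\sum_{i\in S_j}c_ie_i,\qquad h_j=\mathbb E_jh.$$

We have $Z_j\in K$ because $k\tau/2=s$. Since $D$ is closed and convex,

$$2Z_j-h_j=\mathbb E_j\,\Pi_D(Ac)\in D\subset C.$$

Hence $\operatorname{dist}(2Z_j,C)\le\|h_j\|$.

4) The $h_j$ are independent, have mean zero, and satisfy $\mathbb E\langle h,h_j\rangle=\mathbb E\|h_j\|^2$. Expanding $\mathbb E\|h-\sum_jh_j\|^2\ge0$, as in the decomposition of Efron and Stein (1981), gives $\sum_j\mathbb E\|h_j\|^2\le p\tau^2$. So for some $j$,

$$\mathbb E\|h_j\|^2\le\frac{2pk\tau^2}N\le\frac{a^2k\tau^2}{24},\qquad\text{while}\qquad\mathbb E\|Z_j\|^2=\frac{\tau^2}{12}\sum_{i\in S_j}\|e_i\|^2\ge\frac{a^2k\tau^2}{12}.$$

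Taking expectations in (4) gives $\operatorname{Err}(K)^2\ge a^2k\tau^2/96$. Now apply (6). QED.

## 3. Feedforward networks that attain the bounds

Let the inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, and write $\sigma_v(x)=\max\{v'x,0\}$. The *Barron class* $K_d$ is the closed convex hull in $L^2(\nu)$ of the functions $\pm\sigma_v$ with $|v|=1$. It lies in the unit ball. Our upper bounds use the network

$$g(\omega)=\sum_{j=1}^mw_j\sigma_{v_j},\tag{8}$$

which has $m(d+2)$ parameters. It is the case of (2) in which $m$ hidden neurons feed one output neuron.

For comparison, Theorem 1 of Siegel (2023) approximates $\int|v'x|\,d\mu(v)$ uniformly on the sphere within $C_dm^{-1/2-3/(2d)}$, for any probability measure $\mu$, by using a measure with $m$ atoms. Since $\max\{t,0\}=(t+|t|)/2$, the networks (8) approximate $K_d$ at that rate when no guarantee is required.

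Let $\mathcal E_U(p,R)$ and $\mathcal E_S(p,R)$ be the infima of $\operatorname{Err}(K_d)$ over all models with at most $p$ parameters that satisfy $(U_R)$ and $(S_R)$, respectively. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$.

**Theorem 3:** Let $\nu$ be uniform on $\mathbb S^d$. For all $d\ge1$, $p\ge1$ and $R\ge1$,

$$\mathcal E_U(p,R)\asymp\min\left\{p^{-\frac3{2d}},\ \sqrt R\;p^{-\frac14-\frac3{4d}}\right\},\qquad\mathcal E_S(p,R)\asymp p^{-\frac3{2d}}.$$

Both rates are attained by networks (8) whose optimal parameters are unique whenever $\|Y\|\le R$. The second is attained with fixed inner weights and the semicircle penalty.

Demonstration:

1) According to Lemma 4, for every $N$ there is an $a$-system with $a\asymp1$ and $se_i\in K_d$, where $s\asymp N^{-3/(2d)}$ and $s\le1/2$. Take $N=\lceil48p/a^2\rceil$. Theorems 1 and 2 give the two lower bounds.

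2) For the upper bounds we may assume that $p$ exceeds a constant depending on $d$, since the zero model has error at most one. Choose an integer $j_0\ge0$ with $2^{j_0d}\asymp p$, small enough that both networks below have at most $p$ parameters.

3) Lemma 7(a) gives $\lesssim2^{j_0d}$ neurons $\sigma_{v_i}$ whose span is within distance $\lesssim2^{-3j_0/2}$ of every $Y\in K_d$. Fix the inner weights at $tv_i$, and train the outer weights with the semicircle penalty. The loss is strictly convex, so $(S_R)$ holds for every $R$.

The projection of $Y$ onto the span is realized by outer weights of size $O(1/t)$, uniformly over $K_d$. Their penalty tends to zero as $t\to\infty$. For large $t$, comparing the optimum with these weights gives $\operatorname{Err}(K_d)\lesssim p^{-3/(2d)}$. This bounds both $\mathcal E_S$ and $\mathcal E_U$.

4) Now apply Lemma 6 to the functions and thresholds of Lemma 7(b). This gives a network with $\lesssim2^{j_0d}$ neurons whose optimal parameters are unique for $\|Y\|\le R$. For $Y\in K_d$, its residual $r$ satisfies

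$$\|r\|^2\le\langle r,Y\rangle\le\sup_{|v|=1}|\langle\sigma_v,r\rangle|\lesssim R\,2^{-j_0(d+3)/2}\asymp R\,p^{-\frac12-\frac3{2d}}.$$

Taking the better of the two networks completes the bound on $\mathcal E_U$. QED.

The lower bounds also hold for finite samples. The functions $se_i$ of Lemma 4 are pointwise averages of the $\pm\sigma_v$, so they lie in $K_d$ for every $\nu$, and $|e_i|\le1/s$. Draw $n\ge C_d\,p^{2+6/d}\ln(2p/\delta)$ independent uniform inputs. By Hoeffding's inequality, with probability at least $1-\delta$ every empirical product $\langle e_i,e_j\rangle$ is within $a^2/(2N)$ of its mean. Then the $e_i/\sqrt2$ form an $(a/2)$-system in the empirical norm, and step 1 applies to all models at once.

The next theorem gives an upper bound for arbitrary data, with polynomial dependence on the dimension.

**Theorem 4:** Let $\nu$ be any probability measure on $\mathbb S^d$, let $R\ge1$ and let $0<\epsilon\le1/2$. There are a network (8) with

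$$m\le C_0\,R^2\,\epsilon^{-4}\,\bigl(d\ln(1/\epsilon)\bigr)^3$$

neurons and a continuous penalty such that the optimal parameters are unique whenever $\|Y\|\le R$, and $\operatorname{Err}(K_d)\le\epsilon$. Here $C_0$ is an absolute constant.

Demonstration:

Take an $(\epsilon/2)$-net $v_1,\dots,v_N$ of the sphere with $N\le(1+4/\epsilon)^{d+1}$. Apply Lemma 8 to $\phi_i=\sigma_{v_i}$ with $\lambda=\epsilon^2/4$, and then Lemma 6 with $q=1$ and $\eta=\epsilon^2/4$. This gives uniqueness and the stated width. Since $\|\sigma_v-\sigma_{v_i}\|\le|v-v_i|$, the residual for $Y\in K_d$ satisfies

$$\|r\|^2\le\sup_{|v|=1}|\langle\sigma_v,r\rangle|\le\tfrac12\epsilon^2+\tfrac12\epsilon\|r\|.$$

Hence $\|r\|\le\epsilon$. QED.

By Theorem 3, no exponent smaller than 4 can work in every dimension.

## 4. A simple application: sparse polynomials

Let the observations be all $2^d$ points of $\{-1,1\}^d$. After appending a constant input and rescaling, they lie on $\mathbb S^d$. Let $K$ be the set of multilinear polynomials whose coefficients have absolute sum at most one. The $2^d$ monomials are orthonormal, so we take $a=s=1$ and $R=2$. We ask for error $\epsilon<1/3$.

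A monomial $\prod_{i\in S}x_i$ depends only on $t=\sum_{i\in S}x_i$, which takes at most $d+1$ values $t_l$. Interpolation by the neurons $\max\{t-t_l+1,0\}$ is triangular. Each monomial is therefore a combination of at most $d+1$ neurons.

**No guarantee.** Keeping the $\lceil\epsilon^{-2}\rceil$ largest coefficients gives error at most $\epsilon$. So $(d+1)\lceil\epsilon^{-2}\rceil$ neurons suffice.

**Unique optimum.** If $48p\le2^d$, Theorem 2 with $N=48p$ gives error at least $p^{-1/4}/19$. So every model needs

$$p\ge\min\{2^d/48,\ (19\epsilon)^{-4}\}.$$

Conversely, apply Lemma 6 to the monomials with $\lambda_i=\eta=\epsilon^2/2$. By Bessel's inequality we may take $k=\lfloor16\epsilon^{-4}\rfloor$, and the residual satisfies $\|r\|^2\le\langle r,Y\rangle\le\epsilon^2$. So $48(d+1)\epsilon^{-4}$ neurons suffice.

**Unique solution of the first order conditions.** Theorem 1 requires $p>2^d/48$. This is a fixed fraction of the number of observations.

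## 5. Conclusions

This paper locates the limits of obtaining uniqueness by regularization. If the first order conditions must have one solution throughout a ball of labels, no choice of penalty, depth or loops improves on the rate of fixed features for the Barron class. If only the optimum must be unique, the curse of dimensionality disappears, but the number of parameters is the square of that used by an unrestricted shallow network.

The bounds concern squared loss and guarantees that cover every label in a ball. They do not restrict uniqueness for almost all labels, or guarantees confined to a special class of labels. The penalties of Lemma 6 are designed to show sharpness, and evaluating them may be expensive. Further research could look for a simple penalty with the same rate.

## Appendix A. Lemmas

### A.1 Lemma 1

The dead zone $C$ is closed and convex, and (4) holds whenever $0,Z\in K$.

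Demonstration:

For fixed $\omega$, the difference $\mathcal L_Y(\omega_0)-\mathcal L_Y(\omega)$ is affine in $Y$, with slope $\zeta=g(\omega)-g(\omega_0)$. The set $C$ is where all these affine functions are non-positive, so it is closed and convex.

Let $\omega$ minimize $\mathcal L_Z$ and let $y\in C$. The difference is non-negative at $Z$ and non-positive at $y$. Hence $v=y-Z$ satisfies $\langle\zeta,v\rangle\le0$, and

$$\|Z-\zeta\|^2\ge2\langle Z-\zeta,v\rangle-\|v\|^2\ge2\langle Z,v\rangle-\|v\|^2=\|Z\|^2-\|2Z-y\|^2.$$

Finally, $\|Z-\zeta\|\le\|Z-g(\omega)\|+\|g(\omega_0)\|\le2\operatorname{Err}(K)$. QED.

### A.2 Lemma 2

Assume $(U_R)$. Let $E\subset H$ be a finite-dimensional subspace, and let $y\in C$ with $\|y\|<R$. Then

$$L_y=\{v\in E:\ y+tv\in C\text{ and }y-tv\in C\text{ for some }t>0\}$$

is a subspace of codimension at most $p$ in $E$.

Demonstration:

We use Alexandrov's gradient image argument, familiar from the Monge–Ampère equation (compare Caffarelli, 1990).

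1) The optimal output $\Psi(Y)$ is continuous on the ball of radius $R$. Indeed, let $Y_j\to Y$, with minimizers $\omega_j$. The values $P(\omega_j)\le\mathcal L_{Y_j}(\omega_0)$ are bounded, so the $\omega_j$ lie in a compact set. By lower semicontinuity, each of their limit points minimizes $\mathcal L_Y$, and so has output $\Psi(Y)$.

2) The set $L_y$ is a subspace because $C$ is convex. Suppose that a subspace $G\subset E$ of dimension $p+1$ meets $L_y$ only at zero. On $G$ define

$$\varphi(v)=\max_\omega\{\mathcal L_{y+v}(\omega_0)-\mathcal L_{y+v}(\omega)\}.$$

This function is finite, convex and non-negative, and it vanishes exactly when $y+v\in C$. Near zero it has the continuous subgradient $\Pi_G(\Psi(y+v)-g(\omega_0))$, where $\Pi_G$ projects onto $G$. It is therefore differentiable there, with this gradient.

3) Let $\Sigma$ be the sphere in $G$ of radius $(R-\|y\|)/2$, and let $\Sigma_0$ be the set of zeros of $\varphi$ on $\Sigma$. If zero were a convex combination of points of $\Sigma_0$, each point with positive weight would belong to $L_y$. This is impossible. By separation, some $\xi\in G$ satisfies $\langle\xi,v\rangle<0$ on $\Sigma_0$.

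On the compact set $\Sigma\cap\{\langle\xi,v\rangle\ge0\}$, the function $\varphi$ is bounded away from zero. Hence $\varphi(v)-t\langle\xi,v\rangle>0$ on all of $\Sigma$ for some small $t>0$. Consequently $\varphi(v)-\langle\zeta,v\rangle>0$ on $\Sigma$ for all $\zeta$ in a non-empty open subset of $G$.

4) Each of these functions vanishes at zero, so its minimum over the ball bounded by $\Sigma$ is interior. At that minimum, $\zeta=\nabla\varphi(v)$. Thus the image of $\omega\mapsto\Pi_G(g(\omega)-g(\omega_0))$ contains an open subset of $G$. But a locally Lipschitz image of a subset of $\mathbb R^p$ has measure zero in dimension $p+1$. QED.

### A.3 Lemma 3

In the notation of Theorem 2, (7) holds whenever $\tau\le R/\sqrt N$.

Demonstration:

The set $D$ is closed, convex and symmetric. Hence $I-\Pi_D$ is odd and 1-Lipschitz, and so is $h$ as a function of $c$. In particular, $\mathbb Eh=0$.

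Let $c$ be an interior point of the cube at which $h$ is differentiable, and put $y=\Pi_D(Ac)$. Then $\|y\|\le\|Ac\|<R$. By Lemma 2, $L=L_y\cap L_{-y}$ has codimension at most $2p$ in $E$.

For $v\in L$ and small $|t|$, we have $y+tv\in D$. The projection is characterized by $\langle h(c),x-y\rangle\le0$ for all $x\in D$. This gives $\langle h(c),v\rangle=0$, and then the same characterization gives $\Pi_D(Ac+tv)=y+tv$.

The derivative of $h$ at $c$ therefore vanishes on $A^{-1}(L)$. It has rank at most $2p$ and operator norm at most one, so its squared Frobenius norm is at most $2p$. The Poincaré constant of the cube $[-\tau,\tau]^N$ is $4\tau^2/\pi^2$. Applying the Poincaré inequality to each coordinate of $h$ gives

$$\mathbb E\|h\|^2\le\frac{4\tau^2}{\pi^2}\,2p\le p\tau^2.$$

QED.

### A.4 Lemma 4

Let $\nu$ be uniform. There are constants $a_d>0$ and $0<c_d\le1/2$ such that, for every $N$, some $a_d$-system of size $N$ satisfies $c_dN^{-3/(2d)}e_i\in K_d$.

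Demonstration:

Put $T\psi=\int\sigma_v\,\psi(v)\,d\nu(v)$, so that $T\psi\in\|\psi\|_1K_d$. By Bach (2017, Appendix D), $T$ multiplies spherical harmonics of degree $\ell$ by a number $t_\ell$, where

$$t_\ell=0\ \text{ for odd }\ell\ge3,\qquad|t_\ell|\asymp\ell^{-(d+3)/2}\ \text{ for even }\ell\ge2.\tag{A1}$$

Let $\eta>0$ be a small constant depending on $d$. Choose a radius $\varrho\asymp N^{-1/d}$, with $\varrho\le\eta$, for which there are $N$ antipodal pairs of disjoint caps of radius $\varrho$. Rescale a fixed smooth radial bump to radius $\varrho$ in normal coordinates, and place it on both caps of pair $i$. This gives even functions $\chi_i$ with disjoint supports and

$$\|\chi_i\|\asymp\varrho^{d/2},\qquad\|\chi_i\|_1\lesssim\varrho^d,\qquad\|\Delta^d\chi_i\|_\infty\lesssim\varrho^{-2d},$$

where $\Delta$ is the spherical Laplacian. The operator $T\Delta^d$ annihilates constants. In even degrees $\ell\ge2$, its multiplier has size $\asymp\ell^\kappa$, with $\kappa=3(d-1)/2$.

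Since $\ell^\kappa\le\varrho^{-\kappa}(1+(\varrho\ell)^{2d})$, any $\chi=\sum_ic_i\chi_i$ satisfies

$$\|T\Delta^d\chi\|\lesssim\varrho^{-\kappa}\left(\|\chi\|+\varrho^{2d}\|\Delta^d\chi\|\right)\lesssim\varrho^{d/2-\kappa}|c|.$$

The harmonics of degree at most $\eta/\varrho$ span a space of dimension $M\lesssim(\eta/\varrho)^d$. Its reproducing kernel has norm $\sqrt M$ at every point. The projection of $\chi_i$ onto it thus has norm at most $\sqrt M\|\chi_i\|_1\lesssim(\eta\varrho)^{d/2}$. For small enough $\eta$, this is at most $\|\chi_i\|/2$. The rest of $\chi_i$ lies in even degrees above $\eta/\varrho$, so $\|T\Delta^d\chi_i\|\gtrsim\varrho^{d/2-\kappa}$.

Let $e_i$ be a small constant multiple of $\varrho^{\kappa-d/2}T\Delta^d\chi_i$. These functions form an $a_d$-system. Moreover $e_i=T\psi_i$ with $\|\psi_i\|_1\lesssim\varrho^{\kappa-3d/2}=\varrho^{-3/2}\asymp N^{3/(2d)}$. QED.

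### A.5 Lemma 5

Let $\Sigma_k$ be the set of vectors in $\mathbb R^N$ with at most $k$ non-zero entries. There are continuous functions $\pi_{ij}:\Sigma_k\to\mathbb R$, for $1\le i\le N$ and $1\le j\le3k$, such that $\sum_j\pi_{ij}(z)=z_i$, and for each $j$ and $z$ at most one $\pi_{ij}(z)$ is non-zero.

In words, the active coordinates can be shared continuously among $3k$ slots, with no slot serving two of them.

Demonstration:

For $t\in\mathbb Z$, put $\psi_t(u)=\max\{0,\,1-|t+\ln|u||\}$ and $\psi_t(0)=0$. These functions are continuous. For $u\ne0$ they sum to one, and at most two are non-zero.

Starting at zero, lay open intervals $J_{t,i}(z)$ of length $3\psi_t(z_i)$ end to end, in the lexicographic order of $(t,i)$. They are disjoint and contained in $(0,3k)$. For $z$ in a bounded set, all intervals with sufficiently negative $t$ are empty. Each endpoint is therefore continuous in $z$. Define

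$$\delta_{ij}(z)=\sum_t\operatorname{dist}\bigl(j,\ \mathbb R\setminus J_{t,i}(z)\bigr).$$

Near a point with $z_i\ne0$, only finitely many terms contribute, so $\delta_{ij}$ is continuous there. At such a point some $J_{t,i}$ has length at least $3/2$ and contains an integer, so $\sum_j\delta_{ij}>0$.

Put $\pi_{ij}=z_i\delta_{ij}/\sum_l\delta_{il}$ when $z_i\ne0$, and $\pi_{ij}=0$ otherwise. The bound $|\pi_{ij}|\le|z_i|$ gives continuity where $z_i=0$. Disjointness of the intervals gives the last property. QED.

### A.6 Lemma 6

Let each of $\phi_1,\dots,\phi_N\in L^2(\nu)$ be a linear combination of at most $q$ neurons, and let $\lambda_1,\dots,\lambda_N\ge0$ be thresholds. Call $r$ *feasible* if $\|r\|\le R$ and $|\langle\phi_i,r\rangle|\le\lambda_i$ for all $i$. Call $i$ *tight* if equality holds. Suppose that every feasible $r$ has at most $k$ tight indices, where $k\ge1$.

Then, for every $\eta>0$, the network (8) with $3kq$ neurons admits a continuous penalty such that, for all $\|Y\|\le R$, the minimizer is unique and its residual $r=Y-g(\omega)$ satisfies

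$$\|r\|\le R,\qquad|\langle\phi_i,r\rangle|\le\lambda_i+\eta,\qquad\|r\|^2\le\langle r,Y\rangle.\tag{A2}$$

Demonstration:

1) Write $\Phi z=\sum_iz_i\phi_i$. For $\gamma>0$, consider the elastic net (Zou & Hastie, 2005):

$$\mathcal J_Y(z)=\tfrac12\|Y-\Phi z\|^2+\rho(z),\qquad\rho(z)=\sum_i\lambda_i|z_i|+\tfrac\gamma2|z|^2.$$

It has a unique minimizer $z^*$, with residual $r$. Comparison with $z=0$ gives $\|r\|^2+\gamma|z^*|^2\le R^2$. The optimality conditions are

$$\langle\phi_i,r\rangle=\lambda_is_i+\gamma z_i^*,\qquad|s_i|\le1,\qquad s_iz_i^*=|z_i^*|.$$

They give $|\langle\phi_i,r\rangle|\le\lambda_i+R\sqrt\gamma$ and $\langle r,\Phi z^*\rangle\ge0$. So (A2) holds when $R\sqrt\gamma\le\eta$. They also give $|\langle\phi_i,r\rangle|\ge\lambda_i$ whenever $z_i^*\ne0$.

2) For small $\gamma$, we have $z^*\in\Sigma_k$ for all $\|Y\|\le R$. Otherwise, take counterexamples with $\gamma\to0$. Along a subsequence, the same $k+1$ coordinates are non-zero and the projections of the residuals onto the span of the $\phi_i$ converge. The limit is feasible and has $k+1$ tight indices, a contradiction.

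Fix such a $\gamma$. All minimizers $z^*$ lie in the compact set $\mathcal Z=\Sigma_k\cap\{|z|\le R/\sqrt\gamma\}$.

3) Write $\phi_i=\sum_{l=1}^qw_{il}\sigma_{v_{il}}$. Using Lemma 5, give neuron $(j,l)$ the inner and outer weights

$$\sum_i|\pi_{ij}(z)|^{1/2}v_{il}\qquad\text{and}\qquad\sum_i\operatorname{sign}(\pi_{ij}(z))\,|\pi_{ij}(z)|^{1/2}w_{il}.$$

This defines a continuous map $z\mapsto\omega(z)$. Each sum has at most one non-zero term, so homogeneity of the ReLU gives $g(\omega(z))=\Phi z$.

4) Put $M=R+\max_{z\in\mathcal Z}\|\Phi z\|$ and

$$P(\omega)=\min_{z\in\mathcal Z}\bigl\{\rho(z)+|\omega-\omega(z)|+M\|g(\omega)-\Phi z\|\bigr\}.$$

The minimum is attained, and $P$ is continuous with compact sublevel sets. By convexity of the squared norm, for $\|Y\|\le R$ and $z\in\mathcal Z$,

$$\tfrac12\|Y-g(\omega)\|^2+M\|g(\omega)-\Phi z\|\ge\tfrac12\|Y-\Phi z\|^2.$$

Hence $\mathcal L_Y(\omega)\ge\min_{z\in\mathcal Z}\{\mathcal J_Y(z)+|\omega-\omega(z)|\}$. The right side exceeds $\mathcal J_Y(z^*)$ unless $\omega=\omega(z^*)$. Since $\mathcal L_Y(\omega(z^*))\le\mathcal J_Y(z^*)$, the only minimizer is $\omega(z^*)$. QED.

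### A.7 Lemma 7

Let $\nu$ be uniform, let $j_0\ge0$ be an integer, and put $\lambda=R\,2^{-j_0(d+3)/2}$.

(a) There are $\lesssim2^{j_0d}$ neurons whose span is within distance $\lesssim2^{-3j_0/2}$ of every element of $K_d$.

(b) There are $\phi_i$, $\lambda_i$ and $\eta$ as in Lemma 6, with $q\lesssim1$ and $k\lesssim2^{j_0d}$, for which (A2) implies $\sup_{|v|=1}|\langle\sigma_v,r\rangle|\lesssim\lambda$.

Demonstration:

We use piecewise polynomials in the space of weights, following Birman and Solomyak (1967) and Siegel and Xu (2024).

Put $u(v)=\langle\sigma_v,r\rangle$ and $\alpha=(d+3)/2$. On the sphere $u=Tr$, so (A1) bounds its Sobolev $H^\alpha$ norm by a constant times $\|r\|$. Since $u(v)=|v|\,u(v/|v|)$, the same bound holds on each facet of $[-1,1]^{d+1}$. It also suffices to bound $|u|$ on these facets.

At level $j$, divide each facet into $2^{jd}$ equal cubes. On a cube $Q$, let $I_Qu$ be the tensor product interpolant of degree $\lceil\alpha\rceil$ in each variable, at equally spaced nodes.

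The Bramble–Hilbert lemma (Dupont & Scott, 1980) states that, on the unit cube, $u$ is within $C|u|_{H^\alpha}$ of a polynomial of degree less than $\alpha$ in the $H^\alpha$ norm. For non-integer $\alpha$, the seminorm is that of Slobodeckij. Since $\alpha-d/2=3/2$, Sobolev embedding and scaling give $\|u-I_Qu\|_{L^\infty(Q)}\lesssim2^{-3j/2}|u|_{H^\alpha(Q)}$. The squared seminorms of the cubes in a facet sum to at most that of the facet. Therefore

$$\sum_{Q\text{ of level }j}\|u-I_Qu\|_{L^\infty(Q)}^2\lesssim2^{-3j}\|r\|^2.\tag{A3}$$

(a) Take the neurons at the nodes of level $j_0$. Let $r$ be the residual of $Y\in K_d$ after projection onto their span. Then $I_Qu=0$ at that level, and (A3) gives $\|r\|^2=\langle r,Y\rangle\le\sup_{|v|=1}|u(v)|\lesssim2^{-3j_0/2}\|r\|$.

(b) Take the same neurons with threshold zero, and fix a final level $J$. For each cube $Q$ of level $j$ with $j_0<j\le J$, let $Q^+$ be its parent. For each node $v$ of $Q$, add the function $\phi$ defined by

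$$\langle\phi,r\rangle=u(v)-(I_{Q^+}u)(v),$$

with threshold $2^{j_0-j}\lambda$. It is a combination of $\lesssim1$ neurons.

For feasible $r$, (A3) at level $j-1$ bounds the number of tight indices at level $j$ by a constant times

$$\frac{2^{-3j}R^2}{(2^{j_0-j}\lambda)^2}=2^{j_0d}\,2^{j_0-j}.$$

Summing over levels, and adding the neurons with threshold zero, gives $k\lesssim2^{j_0d}$.

On $Q$ we have $I_Qu-I_{Q^+}u=I_Q(u-I_{Q^+}u)$. Under (A2), this is $\lesssim2^{j_0-j}\lambda+\eta$ in absolute value, and the interpolants of level $j_0$ are $\lesssim\eta$. Summing along nested cubes and using (A3) at level $J$, we find on every facet

$$|u|\lesssim\lambda+(J+1)\eta+2^{-3J/2}R.$$

Choose first $J$ large and then $\eta$ small. QED.

### A.8 Lemma 8

Let $\phi_1,\dots,\phi_N$ have norm at most one, and let $0<\lambda\le R$. There are thresholds $\lambda_i\in[0,\lambda]$ such that every feasible $r$ has at most $C_1R^2\lambda^{-2}\ln^3(4N)$ tight indices, where $C_1$ is an absolute constant.

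Demonstration:

We combine a perceptron covering argument (Zhang, 2002) with exponential shifts (Miller et al., 2013). Put $\tau=\lambda/\ln(4N)$.

1) Given $\|r\|\le R$, start with $\tilde r=0$. While $|\langle\phi_i,r-\tilde r\rangle|>\tau$ for some $i$, add $\pm\tau\phi_i$ to $\tilde r$, with the sign of that product. Each step reduces $\|r-\tilde r\|^2$ by at least $\tau^2$. The final $\tilde r$ therefore belongs to a fixed set of at most $M=(2N+1)^{R^2/\tau^2}$ points, and $|\langle\phi_i,r-\tilde r\rangle|\le\tau$ for all $i$.

2) Let $\lambda_i=\lambda-\tau\xi_i$, where the $\xi_i$ are independent standard exponential variables. With probability at least $3/4$, all $\lambda_i$ are non-negative.

Fix $\tilde r$ and put $u_i=|\langle\phi_i,\tilde r\rangle|$. Call $i$ *violated* if $\lambda_i<u_i-\tau$, and *close* if $|\lambda_i-u_i|\le\tau$. For every real $t$, we have $\Pr(\xi_i\ge t-1)\le e^2\Pr(\xi_i>t+1)$. Hence $\Pr(i\text{ is close})\le7\Pr(i\text{ is violated})$.

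3) Let $X_i$ be $0$ if $i$ is violated, $8/7$ if it is close, and $1$ otherwise. These variables are independent and have mean at most one. By Markov's inequality for their product, the probability that no index is violated and more than $k$ are close is at most $(7/8)^k$.

Take $k=\lceil8\ln(2M)\rceil$. With probability at least $1/2$, this event occurs for no $\tilde r$. Some choice of non-negative thresholds therefore avoids it for every $\tilde r$. A feasible $r$ with more than $k$ tight indices would produce the event at its own $\tilde r$, so no such $r$ exists. QED.
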